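# The cost of space-filling configurations for random field estimation: a dichotomy between the plane and higher dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper compares space-filling sensor networks with networks optimized for kriging, without letting the correlation vanish. The environment is a convex polytope in $\mathbb R^d$. The covariance is any scale mixture of Gaussians, the noise level is arbitrary, and the mean is either known or an unknown polynomial.

For $d\le2$, we show that $Cn$ agents minimizing the covering radius achieve a prediction error no larger than the maximum error of any network of $n$ agents. This holds at every point at least a fixed distance from the boundary. No factor is lost in the error, and $C$ depends only on the environment and on that distance. An explicit sequence of locations has the same property up to the boundary.

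For $d\ge3$, covering is not enough. For $1\le\gamma<(2d-1)/(d+1)$ and large $n$, there is a covariance under which $n$ agents, some of them nearly coincident, outperform every well-separated network of $\lfloor n^\gamma\rfloor$ agents. In these dimensions the planar guarantees hold with $Cn^{d/2}$ agents, or with $C_\varepsilon n$ agents if a factor $1+\varepsilon$ in the error is tolerated.

## I. Introduction

*Problem statement:* A network that estimates a random field by kriging would ideally minimize the maximum prediction error. This objective couples all the agents and depends on a covariance that is seldom known. It is therefore common to optimize a geometric surrogate, such as the covering radius. We ask what this substitution costs. How many agents does a geometric configuration need in order to be at least as accurate as the best configuration of $n$ agents, whatever the statistical model?

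*Literature review:* Johnson, Moore and Ylvisaker [2] related minimax distance designs to the maximum kriging error as the correlation between distinct points vanishes. Graham and Cortés [1] studied this limit in continuous environments and connected it with the circumcenter Voronoi configurations and distributed algorithms of [3]. They left open the performance of these configurations at finite correlation and with an unknown mean. Their treatment of coincident agents requires a covariance with nonzero slope at the origin.

For a fixed covariance, error bounds in terms of the covering radius are classical [4]. For Matérn-type fields they give the optimal rate of convergence [5], [6], with constants that depend on the covariance. The works [7], [8] compare sampling in the uniform norm with arbitrary linear measurements for general kernels, using locations chosen for the kernel. A guarantee that loses a constant factor in the error says nothing in the regime of [1], [2], where the maximum errors of all configurations are nearly equal. Nearly coincident "twin points" have been found numerically in optimal designs for the integrated error [9]. The ability of Gaussian covariances to extrapolate from clustered data is discussed in [10].

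Our technical approach borrows norming sets [11], [4], cosine coordinates near a boundary [12], and the polynomial limit of flat kernels [13]. Comparing with an optimum that has fewer resources is an idea from competitive analysis [14].

*Statement of contributions:* We consider covariances that are scale mixtures of Gaussians, with any noise level and any polynomial trend. Our first main result concerns $d\le2$. Let a network have covering radius $h$, and fix a point at distance at least $\rho$ from the boundary. We show that $n$ arbitrarily placed agents can improve on the error at that point only on a set of volume at most $Cnh^d$. Near independence, this set essentially lies in the $n$ balls of radius $h$ around the agents. The theorem says that the same volume bound holds for every model, with $C$ depending only on $d$ and $\rho$.

Consequently, a constant factor more agents lets an optimal covering dominate every competitor away from the boundary. This addresses the two questions from [1] mentioned above. We also give a sequence of locations that dominates on the whole environment.

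Our second main result is that the restriction on the dimension is necessary. For $d\ge3$ and suitable covariances, clusters of nearly coincident agents save a power of $n$ over well-separated networks. The gain in variance is small: in every dimension, a factor $1+\varepsilon$ in the error restores a constant factor in the number of agents.

*Organization:* Section II fixes notation and Section III formulates the problem. Section IV proves the dominance results, and Section V treats clusters in dimension at least three. Section VI lists what remains open. Two supporting propositions are proved in the appendices.

## II. Preliminaries

Let $\mathcal D\subset\mathbb R^d$ be a convex polytope with nonempty interior. Our class of models is invariant under dilations, so we assume $\operatorname{diam}\mathcal D\le1$. For $\rho>0$, let $\mathcal D_\rho$ be the set of points of $\mathcal D$ at distance at least $\rho$ from $\partial\mathcal D$.

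We write $|\cdot|$ for the Euclidean norm and $\Pi_\ell$ for the polynomials of total degree at most $\ell$, with $\Pi_{-1}=\{0\}$. A *dyadic* number is an element of $\{1,2,4,\dots\}$. Positive constants $c,C$ may change from line to line. They never depend on the model, on the configurations, or on the numbers of agents.

### A. Covering and separation

For $Q=(q_1,\dots,q_N)\in\mathcal D^N$, the *covering radius* is
$$\mathcal H_{\rm DC}(Q)=\max_{s\in\mathcal D}\min_i|s-q_i| .$$
Minimizing it is the *multi-circumcenter problem*, whose optimal value is of order $N^{-1/d}$. It is nonincreasing when each agent moves toward the circumcenter of its Voronoi cell [3].

We call $Q$ *$a$-separated* if $|q_i-q_j|\ge aN^{-1/d}$ for $i\ne j$. Global solutions of the multi-incenter (sphere-packing) problem are $a$-separated for some $a=a(\mathcal D)$. Greedy farthest-point configurations are also separated, and have covering radius of order $N^{-1/d}$ [15].

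### B. Spatial prediction via kriging

Let $k_t(x)=e^{-t|x|^2}$ and $k_t^s=k_t(\cdot-s)$. We consider covariances
$$g(x-y)=\int_{[0,\infty)}k_t(x-y)\,d\nu(t),\tag{1}$$
where $\nu$ is a finite nonnegative measure. These are exactly the continuous isotropic covariances that are valid in every dimension [16]. The class contains the exponential, Matérn, rational quadratic and Gaussian families, and is closed under the powers $g^k$ used in [1].

Measurements have independent errors of variance $\tau^2\ge0$. The mean of the field is known up to an element of $\Pi_\kappa$. Thus $\kappa=-1$ is simple kriging, and $\kappa\ge0$ is universal kriging. A *model* is a triple $(\nu,\tau,\kappa)$.

For a finitely supported signed measure $\mu$, put
$$\|\mu\|_t^2=\iint k_t(x-y)\,d\mu(x)\,d\mu(y).$$
Weights $u\in\mathbb R^n$ on $P=(p_1,\dots,p_n)$ act as the measure $\sum_iu_i\delta_{p_i}$. They *reproduce $\Pi_\ell$ at $s$* if $\delta_s-u$ annihilates $\Pi_\ell$. The mean-squared kriging error is
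$$\sigma^2(s;P)=\inf\Big\{\int\|\delta_s-u\|_t^2\,d\nu(t)+\tau^2|u|^2\ :\ u\text{ reproduces }\Pi_\kappa\text{ at }s\Big\},\tag{2}$$
with $\inf\emptyset=\infty$. Coincident agents are allowed. We treat noise as the scale $t=\infty$ by writing $\|u\|_\infty=|u|$. This symbol never denotes a supremum norm.

The Fourier transform gives
$$\|\mu\|_t^2=\mathbb E|\hat\mu(\xi)|^2,\qquad \xi\sim N(0,2tI_d).\tag{3}$$
In particular, $\mu$ annihilates $\Pi_\ell$ if and only if $\|\mu\|_t^2=O(t^{\ell+1})$ as $t\downarrow0$.

Let $F(y)=\sum_{\mathbf j}F_{\mathbf j}y^{\mathbf j}$ be a polynomial, in multi-index notation. Expanding $k_t(x-y)=k_t(x)k_t(y)e^{2t\,x\cdot y}$ and applying the Cauchy–Schwarz inequality gives, for $t>0$,
$$\big|\mu\big(F(\cdot-s)k_t^s\big)\big|^2\le\|\mu\|_t^2\sum_{\mathbf j}\frac{F_{\mathbf j}^2\,\mathbf j!}{(2t)^{|\mathbf j|}}.\tag{4}$$

### C. Polynomial estimates

Suppose $F$ has degree at most $L\ge1$ in each variable. V. A. Markov's coefficient inequality [17], applied to one variable at a time, gives
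$$|F_{\mathbf j}|\le\frac{L^{|\mathbf j|}}{\mathbf j!}\max_{[-1,1]^d}|F|.\tag{5}$$

For odd $\ell$, define the polynomials
$$\phi_\ell(y)=\frac{\sin(\ell\arcsin y)}{\ell y},\qquad \Psi_\ell(y)=\prod_{i=1}^d\phi_\ell(y_i/2)^d .$$
Then $\Psi_\ell(0)=1$, the degree of $\Psi_\ell$ in each variable is at most $d\ell$, and $|\Psi_\ell|\le1$ on $[-1,1]^d$. We have $|\arcsin'|\le2$ on the strip $|\operatorname{Re}y|\le1/2$, and $|\sin y|\le\min(1,|y|)e^{|\operatorname{Im}y|}$. Therefore
$$|\Psi_\ell(x+iy)|\le Ce^{C\ell|y|}(1+\ell|x|)^{-d},\qquad x\in[-1,1]^d,\ y\in\mathbb R^d.\tag{6}$$

## III. Problem statement

The *maximum prediction error* is $\mathcal M(P)=\sup_{s\in\mathcal D}\sigma^2(s;P)$. We seek a configuration $Q\in\mathcal D^N$, chosen without knowledge of the model, such that
$$\sigma^2(z;Q)\le\mathcal M(P)$$
for every model, every $P\in\mathcal D^n$, and every $z$ in $\mathcal D_\rho$ or in $\mathcal D$. The competitor $P$ may be tailored to the model. We want to know how large $N$ must be.

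We say that $Q$ *resolves $z$ at rate $M>0$* if one of the following holds.

- **(I)** $z\in\mathcal D_\rho$ and $\mathcal H_{\rm DC}(Q)\le1/M$.
- **(B)** $z\in\mathcal A([-1,1]^d)\subset\mathcal D$ for an invertible affine map $\mathcal A$. Moreover, $Q$ meets $\mathcal A(B)$ for every open axis-parallel box $B\subset[-1,1]^d$ whose product arcsine probability is at least $M^{-d}$.

Condition (I) is the multi-circumcenter criterion, and condition (B) will handle the boundary. Constants may depend on $d$, and on $\rho$ or $\mathcal A$.

## IV. Dominance of covering configurations

Given a linear predictor based on $P$, we construct one based on $Q$ that is at least as accurate. Section IV-A bounds what the first predictor can achieve at each scale $t$. Section IV-B supplies candidates for the second, and Section IV-C matches them.

### A. Limits on arbitrary networks

Fix $P\in\mathcal D^n$. For a function $f$ and $0<t\le\infty$, let $\|f\|_t^*$ be the least constant such that $|u(f)|\le\|f\|_t^*\|u\|_t$ for all weights $u$ on $P$. For finite $t$, put $\alpha_t(s)=\|k_t^s\|_t^*\le1$.

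**Proposition IV.1 (Predictors at a typical point)** *Let $m$ be dyadic, $T=m^2$ and $n\le m^d$. Let $\lambda$ be a probability measure on $[T,\infty]$, and assume that $n\le m^2$ or $\lambda=\delta_\infty$. There is a set $E$ of volume at most $Cn/m^d$ with the following property. Let $s\in\mathcal D\setminus E$ and $u\in\mathbb R^n$, and put*
$$\eta^2=\int\|u\|_t^2\,d\lambda(t),\qquad r=m\eta^{2/d}.$$

*(i) For $T\le t<\infty$, one has $\alpha_t(s)\le e^{-t/T}$.*

*(ii) There are $a_R\ge0$, indexed by dyadic $R\le m$, with $\sum_Ra_R^2R^d\le Cr^d$, such that $\Gamma(t)=\sum_Ra_Re^{-t/R^2}$ satisfies*
$$u(k_t^s)\le\Gamma(t)\quad(0\le t<T),\qquad \int_{[T,\infty)}u(k_t^s)\,d\lambda\le\int_{[T,\infty)}\Gamma\,d\lambda .$$

*(iii) There are an integer $1\le L\le C\min(m,1+r)$ and a polynomial $F$, of degree at most $L$ in each variable and bounded by $C$ on $[-1,1]^d$, such that*
$$(\delta_s-u)\big(F(\cdot-s)k_t^s\big)\ge\tfrac12\qquad(0\le t<T).$$

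The proof is in Appendix A. The number $r$ measures the bandwidth that $u$ can afford for the noise it admits. For $d\le2$, the hypothesis $n\le m^2$ follows from $n\le m^d$. This is the only place where the dimension matters.

Property (iii) shows that polynomial reproduction of high enough degree outperforms $u$ at long ranges.

**Lemma IV.2** *Let $\mu$ be finitely supported in $\mathcal D$, have total variation at most $C$, and annihilate $\Pi_\ell$, with $\ell\ge1$. Then $\|\mu\|_t^2\le Ct/\ell^2$ for all $t\ge0$. If $s,u,L$ are as in Proposition IV.1(iii) and $\ell\ge CL$, then also*
$$\|\mu\|_t^2\le C\frac t{\ell^2}\|\delta_s-u\|_t^2\qquad(0\le t<T).$$

*Proof:* The case $t=0$ is clear. By Taylor's theorem,
$$|\hat\mu(\xi)|\le C\min(1,|\xi|^\ell/\ell!)\le C(e|\xi|/\ell)^j\qquad(0\le j\le\ell).$$
In (3) we have $\mathbb E|\xi|^{2j}\le(4dt)^jj!$. Hence
$$\|\mu\|_t^2\le C\,j!\,(Ct/\ell^2)^j\qquad(0\le j\le\ell).\tag{7}$$
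Taking $j=1$ proves the first claim. By (iii), (4) and (5),
$$1\le C\|\delta_s-u\|_t^2\sum_{j\le dL}\frac{(dL^2/2t)^j}{j!}.$$
Multiply by $\|\mu\|_t^2$, and use (7) with index $j+1$ in the $j$th term. This gives
$$\|\mu\|_t^2\le C\frac t{\ell^2}\|\delta_s-u\|_t^2\sum_{j\ge0}(j+1)(CL^2/\ell^2)^j .$$
The series is bounded when $\ell/L$ is large enough. ■

### B. Predictors available to a covering network

Polynomial reproduction alone can amplify the short-range part of the field, which would cost a factor in the error. The next result, proved in Appendix B, avoids this. It also provides prescribed gains at finer scales.

**Proposition IV.3 (Predictors with prescribed gains)** *Let $Q$ resolve $z$ at rate $M$. There is a constant $c_0>0$ with the following property. Let $S$ be zero or a dyadic number in $[1/c_0,c_0M]$. Let $b_R\ge0$ be indexed by dyadic $R\in[S,c_0M]$, with $\sum_Rb_R\le c_0$, and put*
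$$\theta=M^{-d}\Big(S^d+\sum_Rb_R^2R^d\Big).$$
*Then there are weights $w$ on $Q$ with $\sum_i|w_i|\le C$ and $|w|^2\le C\theta$ such that, for $0\le t<\infty$,*
$$\|\delta_z-w\|_t^2\le1-c_0e^{-t/S^2}-\sum_Rb_Re^{-t/R^2}+C\theta\,\mathbf 1\{t>c_0^2M^2\}.\tag{8}$$
*If $S=0$, the term $c_0e^{-t/S^2}$ is omitted. If $S>0$, then $w$ reproduces $\Pi_\ell$ at $z$ for some $\ell\ge c_0S$.*

### C. Comparison of prediction errors

The two propositions combine to give our first main result.

**Theorem IV.4 (Comparison at arbitrary correlation)** *Let $Q$ resolve $z$ at rate $M$, and let $P\in\mathcal D^n$. The following hold for every model.*

*(i) If $d\le2$, or if $n\le M^2/C$, then*
$$\operatorname{vol}\{s\in\mathcal D:\sigma^2(s;P)<\sigma^2(z;Q)\}\le Cn/M^d.$$

*(ii) For all $d$, $n$ and $\varepsilon>0$,*
$$\operatorname{vol}\{s\in\mathcal D:(1+\varepsilon)\sigma^2(s;P)<\sigma^2(z;Q)\}\le C_\varepsilon n/M^d.$$

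*Proof:* We choose four constants in this order: $r_0$ small, $A$ large and dyadic, $\eta_0$ small, and $\Lambda$ large. Let $m$ be the largest dyadic number not exceeding $M/\Lambda$, and let $T=m^2$. If no such number exists, or if $n>m^d$, both claims follow from $\operatorname{vol}\mathcal D\le1$. We may therefore assume $n\le m^d$. In part (i), we then also have $n\le m^2$.

To prove (i), put $\Theta=\tau^2+\nu([T,\infty))$ and define a probability measure $\lambda$ by
$$\Theta\lambda=\nu|_{[T,\infty)}+\tau^2\delta_\infty .$$
If $\Theta=0$, take $\lambda=\delta_\infty$. Apply Proposition IV.1, and fix $s\in\mathcal D\setminus E$ and $u\in\mathbb R^n$. We will find weights $w$ on $Q$ such that
$$\|\delta_z-w\|_t\le\|\delta_s-u\|_t\qquad(0\le t<T),\tag{9}$$
$$\int_{[T,\infty)}\|\delta_z-w\|_t^2\,d\nu+\tau^2|w|^2\le\int_{[T,\infty)}\|\delta_s-u\|_t^2\,d\nu+\tau^2|u|^2 .\tag{10}$$
By (9) and the observation after (3), $w$ reproduces $\Pi_\kappa$ at $z$ whenever $u$ does so at $s$. Thus (9) and (10) imply $\sigma^2(z;Q)\le\sigma^2(s;P)$, which proves (i).

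By Lemma IV.2, there are constants $c_1\in(0,1)$ and $C_1$ such that the weights of Proposition IV.3 with $S\ge C_1L$ satisfy
$$\|\delta_z-w\|_t^2\le\tfrac12\ \text{ for }t\le c_1S^2,\quad\text{and (9) holds for }t\le c_1S^2,\ t<T.\tag{11}$$
Note also that $a_R\le C(r/R)^{d/2}$. We distinguish three cases.

*Case 1: $r\le r_0$.* Choose $r_0$ so that $2\sum_Ra_R\le c_0$. Apply Proposition IV.3 with $S=0$ and $b_R=2a_R$. Then $\theta\le Cr^d/M^d\le C\Lambda^{-d}\eta^2$. For large $\Lambda$,
$$|w|^2\le\eta^2,\qquad\|\delta_z-w\|_t^2\le1-2\Gamma(t)+\eta^2\mathbf 1\{t\ge T\}.\tag{12}$$
We have $\|\delta_s-u\|_t^2=1-2u(k_t^s)+\|u\|_t^2$. In particular, the right side of (10) equals
$$\int_{[T,\infty)}\big(1-2u(k_t^s)\big)\,d\nu+\Theta\eta^2.$$
Hence (12) and Proposition IV.1(ii) give (9) and (10).

*Case 2: $r>r_0$ and $\eta\le\eta_0$.* Let $S$ be the dyadic number in $[Ar,2Ar)$, and put $b_R=2a_R$ for $R\ge S$. For large $A$ we have $S\ge\max(C_1L,1/c_0)$ and $\sum_Rb_R\le CA^{-d/2}\le c_0$. Choose $\eta_0$ so that $2A\eta_0^{2/d}\le1$. Then $S\le m$.

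Apply Proposition IV.3. Again $\theta\le C\Lambda^{-d}\eta^2$, with $C$ now depending on $A$. The range $t\le c_1S^2<T$ is covered by (11). For $t>c_1S^2$, the terms of $\Gamma$ that we have not matched satisfy
$$2\sum_{R<S}a_Re^{-t/R^2}\le Ce^{-t/S^2}\sum_R\Big(\frac rR\Big)^{d/2}e^{-3t/(4R^2)}\le C\Big(\frac r{\sqrt t}\Big)^{d/2}e^{-t/S^2}.$$
This is at most $c_0e^{-t/S^2}$ for large $A$. Thus (8) gives (12) in this range, and we conclude as in Case 1.

*Case 3: $r>r_0$ and $\eta>\eta_0$.* Apply Proposition IV.3 with $S=Am$ and all $b_R=0$. For large $A$ we have $S\ge C_1L$ and $c_1S^2\ge T$, so (11) gives (9). Since $\theta\le(A/\Lambda)^d$, for large $\Lambda$ we obtain
$$|w|^2\le\tfrac12\eta_0^2,\qquad\|\delta_z-w\|_t^2\le1-2e^{-2t/T}+\tfrac12\eta_0^2\quad(t\ge T).$$
For $t\le c_1S^2$, the second bound follows from (11). For $t>c_1S^2$ it follows from (8), because
$$2e^{-2t/T}\le2e^{-c_1A^2}e^{-t/T}\le c_0e^{-t/S^2}.$$
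On the other hand, Proposition IV.1(i) gives, for $t\ge T$,
$$\|\delta_s-u\|_t^2\ge1-2\alpha_t(s)\|u\|_t+\|u\|_t^2\ge1-2e^{-2t/T}+\tfrac12\|u\|_t^2 .$$
Integrating and using $\eta>\eta_0$ proves (10). This completes part (i).

For (ii), use the same construction with $\lambda=\delta_\infty$, so that $\eta=|u|$. In all three cases it gives (9), $|w|\le|u|$, and
$$\|\delta_z-w\|_t^2\le1+C\theta\le1+C\Lambda^{-d}.$$
Add to $E$ the points where $\alpha_T^2>\varepsilon'$. By (13) in Appendix A, they have volume at most $Cn/(\varepsilon'm^d)$. At the remaining points, $\|\delta_s-u\|_t^2\ge1-\alpha_t(s)^2\ge1-\varepsilon'$ for all $t\ge T$. It suffices to choose $\varepsilon'$ and $\Lambda$ with $1+C\Lambda^{-d}\le(1+\varepsilon)(1-\varepsilon')$. ■

In the next two results, the constants may also depend on $\mathcal D$.

**Corollary IV.5 (Dominance of multi-circumcenter configurations)** *Let $Q$ minimize $\mathcal H_{\rm DC}$ over $\mathcal D^N$. Assume $N\ge Cn$ if $d\le2$, and $N\ge Cn^{d/2}$ if $d\ge3$. Then, for every model,*
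$$\sup_{z\in\mathcal D_\rho}\sigma^2(z;Q)\le\inf_{P\in\mathcal D^n}\mathcal M(P).$$
*In every dimension, $N\ge C_\varepsilon n$ gives this inequality with the right side multiplied by $1+\varepsilon$.*

*Proof:* Condition (I) holds with $M=cN^{1/d}$. The sets in Theorem IV.4 have volume at most a constant times $n/N$, so they cannot be all of $\mathcal D$. ■

The same proof applies to any configuration with covering radius $O(N^{-1/d})$. Once a network has such a radius, the circumcenter flow of [3] preserves the guarantee.

**Corollary IV.6 (Dominance up to the boundary)** *There is a sequence $q_1,q_2,\ldots$ in $\mathcal D$, depending only on $\mathcal D$, for which the conclusions of Corollary IV.5 hold with left side $\mathcal M(q_1,\dots,q_N)$, under the same conditions on $N$.*

*Proof:* We first write $\mathcal D$ as a finite union of parallelepipeds. After triangulating, it suffices to treat a simplex. Each of its points has a barycentric coordinate at least $1/(d+1)$. In the other $d$ coordinates, the point lies in a cube of the grid with mesh $1/(d(d+1))$ in the nonnegative orthant. This cube is contained in the simplex.

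The first $N$ points of the Halton sequence meet every open axis-parallel box in $[0,1]^d$ of volume at least $C/N$ [18]. Apply $x\mapsto\cos\pi x$ to each coordinate, map the result affinely onto each parallelepiped, and interleave these finitely many sequences. Condition (B) then holds at every $z\in\mathcal D$ with $M=cN^{1/d}$, and Theorem IV.4 applies. ■

**Remark IV.7 (Near independence)** Take $g=k_t$, $\tau=1$ and a known mean. Then
$$\tfrac12e^{-2t\,\mathrm d(s,P)^2}\le1-\sigma^2(s;P)\le n\,e^{-2t\,\mathrm d(s,P)^2}.$$
Every $s$ with $\mathrm d(s,P)<\mathrm d(z,Q)$ therefore belongs to the set in Theorem IV.4(i) for large $t$. Taking $P$ and $Q$ to be grids shows that the order $n/M^d$ cannot be improved.

## V. Clusters in dimension three and higher

We now show that Theorem IV.4(i) fails for $d\ge3$ without a restriction on $n$. Under a Gaussian covariance, a tight collinear cluster observes the trend far along its line, even outside $\mathcal D$. For $d\ge3$, a vanishing fraction of the agents can do this on many lines at once.

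**Lemma V.1 (Reach of a cluster)** *Let $t,X>0$, and let $L\ge1$ and $J\ge4tX^2+7L$ be integers. For any $J$ distinct points of $\mathbb R$ sufficiently close to $0$, every polynomial $f$ of degree at most $L$ satisfies*
$$\max_{[-X,X]}|f|\le2\|f\|_t^*,$$
*where the dual norm refers to these points.*

*Proof:* For $|x|\le X$, define weights $u_x$ by $u_x(f)=e^{-tx^2}\,\mathcal I[e^{ty^2}f(y)](x)$, where $\mathcal I$ is Lagrange interpolation at the $J$ points. As the points tend to $0$, interpolation tends to Taylor expansion. Hence, uniformly in $|x|\le X$ and for $0\le i\le L$,
$$\|u_x\|_t^2\to e^{-2tx^2}\sum_{j<J}\frac{(2tx^2)^j}{j!}\le1,\qquad u_x(y^i)\to x^i\Pr(2Y+i<J),$$
where $Y$ is Poisson with mean $tx^2$. The complementary probability is at most $\exp(2tX^2-(J-L)/2)\le e^{-3L}$.

By (5), $\sum_i|f_i|X^i\le e^L\max_{[-X,X]}|f|$. For points close enough to $0$, it follows that $\|u_x\|_t\le3/2$ and $|u_x(f)-f(x)|\le\frac14\max_{[-X,X]}|f|$ for every such $f$. Take $x$ where $|f|$ is largest. ■

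**Theorem V.2 (Clusters outperform separated networks)** *Let $d\ge3$, $a>0$ and $1\le\gamma<(2d-1)/(d+1)$, and suppose $\operatorname{vol}\mathcal D_\rho>0$. For every sufficiently large $n$, there are $P\in\mathcal D^n$ and a sum $g$ of two Gaussian covariances such that, with known mean and $\tau=0$,*
$$\sup_{z\in\mathcal D_\rho}\sigma^2(z;Q)>\mathcal M(P)$$
*for every $a$-separated configuration $Q$ of $N=\lfloor n^\gamma\rfloor$ agents.*

*Proof:* Fix a small $\beta>0$. Constants may now depend on $a,\beta,\gamma,\rho$ and $\mathcal D$. Put
$$t=N^{2/d}n^\beta,\qquad L=\lceil(N/n)^{1/d}n^\beta\rceil,\qquad g=k_t+\varepsilon^{-L-1/2}k_\varepsilon,$$
where $\varepsilon>0$ will be chosen last. For large $n$, we have $L\le N^{1/d}\le t$.

*The network $P$.* Choose two closed axis-parallel cubes in $\mathcal D$ with disjoint projections on the first axis. We build one subnetwork in each. It contains a regular grid in the cube, with between $cn$ and $n/4$ points, and the following clusters.

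Fix a dyadic $j_0\ge2/\beta$. For each dyadic $j$ with $j_0<j<2L$, consider the lines through the center $o$ of the cube with directions
$$(\vartheta\mathbf i/j,\,1),\qquad\mathbf i\in\{0,\dots,j\}^{d-1}.$$
Here $\vartheta$ is one quarter of the side of the cube. On each line, place near $o$ a cluster as in Lemma V.1, with $X_j=n^\beta L/j$ and at most $CtX_j^2$ agents.

The clusters use at most
$$C\sum_jj^{d-1}tX_j^2\le Ctn^{2\beta}L^{d-1}\log n\le n^{(\gamma(d+1)-(d-1))/d+C\beta}$$
agents, where the constant in the exponent depends only on $d$. This is $o(n)$ for small $\beta$. The remaining agents are placed arbitrarily.

*The error of $P$.* Fix a subnetwork. For $F\in\Pi_L$, let $[F]$ be the largest of the Euclidean norm of $F$ on the grid and the norms $\|F\|_t^*$ on the individual clusters. Write $F(o+y)=\sum_iH_i(y)$, with $H_i$ homogeneous of degree $i$.

Let $j/2<i\le j$, and let $v$ be a unit direction of the $j$th family. Lemma V.1 and (5) give
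$$|H_i(v)|\le2[F]\frac{(L/X_j)^i}{i!}\le2(2en^{-\beta})^i[F].$$
Lagrange interpolation on the equispaced grid of directions bounds the sum of the absolute coefficients of $H_i$ by $C^j\max_v|H_i(v)|$. Hence $|H_i|\le(Cn^{-\beta})^i[F]$ on the unit ball. For large $n$, the terms with $i>j_0$ therefore sum to at most $[F]/n$ on $\mathcal D$.

The remaining part of $F$ has degree at most the constant $j_0$. Its maximum on $\mathcal D$ is thus at most $Cn^{-1/2}$ times its Euclidean norm on the grid. We conclude that
$$|F(s)|\le Cn^{-1/2}[F]\qquad(s\in\mathcal D,\ F\in\Pi_L).$$
By the Hahn–Banach theorem, there are weights $u=u_0+\sum_vu_v$ reproducing $\Pi_L$ at $s$, with $u_0$ on the grid and each $u_v$ on one cluster, such that
$$|u_0|+\sum_v\|u_v\|_t\le Cn^{-1/2}.$$
Since $t\ge n^{2/d+\beta}$, we have $\|u_0\|_t\le2|u_0|$. Thus $\|u\|_t^2\le C/n$.

Within distance $2$ of $o$, each line projects on the first axis into the projection of its cube. Every $s\in\mathcal D$ is therefore at distance at least $c$ from the cube and from all the lines of one subnetwork. We use that subnetwork. On each of its lines, $k_t^s$ is a one-dimensional Gaussian kernel times a factor at most $e^{-ct}$. It follows that $|u(k_t^s)|\le Ce^{-ct}$, and so $\|\delta_s-u\|_t^2\le1+C/n$.

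For fixed $P$, these weights are bounded uniformly in $s$. By (3), $\|\delta_s-u\|_\varepsilon^2=O(\varepsilon^{L+1})$ uniformly in $s$. Hence, for small $\varepsilon$,
$$\mathcal M(P)\le1+C/n.$$

*The error of $Q$.* A volume comparison gives $z\in\mathcal D_\rho$ with $\mathrm d(z,Q)\ge cN^{-1/d}$. Let $w$ be any weights on $Q$ with mean-squared error at most $2$ at $z$. Then $\|\delta_z-w\|_\varepsilon^2\le2\varepsilon^{L+1/2}$.

Let $\ell$ be the largest odd integer not exceeding $L/d^2$, so that $\Psi_\ell\in\Pi_L$. By (4),
$$\big|1-w\big(\Psi_\ell(\cdot-z)k_\varepsilon^z\big)\big|=O(\varepsilon^{1/4}),$$
uniformly in $Q$, $z$ and $w$. Choose $\varepsilon$ so that this is at most $1/2$. Separation, (6) and $L\le N^{1/d}$ give $\sum_i\Psi_\ell(q_i-z)^2\le CN/L^d$. By the Cauchy–Schwarz inequality,
$$|w|^2\ge cL^d/N\ge cn^{d\beta-1}.$$
The matrix of $k_t$ at $z,q_1,\dots,q_N$ has off-diagonal entries at most $e^{-cn^\beta}$. Therefore
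$$\|\delta_z-w\|_t^2\ge\big(1-Ne^{-cn^\beta}\big)\big(1+|w|^2\big)\ge1+cn^{d\beta-1}.$$
Thus $\sigma^2(z;Q)\ge\min(2,1+cn^{d\beta-1})$, which exceeds $1+C/n$ for large $n$. ■

The theorem applies to multi-incenter optimizers and to separated configurations with covering radius of optimal order. With $\gamma=1$, it shows that no $a$-separated configuration minimizes $\mathcal M$ for this covariance.

## VI. Conclusions

For Gaussian scale mixtures in dimensions one and two, minimizing the covering radius in place of the kriging error costs at most a constant factor in the number of agents, at points a fixed distance from the boundary. The factor is uniform over range, smoothness, noise and polynomial trend. In higher dimensions, well-separated networks can lose a power of $n$ to networks with clusters.

Several questions remain open. Our constants have not been optimized and are likely to be large. For $d\ge3$, the exponent required by separated coverings lies between $(2d-1)/(d+1)$ and $d/2$. We do not know whether some clustered configuration, chosen independently of the model, achieves exponent one. We have not treated covariances outside (1), such as the spherical one, or the generalized variance considered in [1].

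## Appendix A: Predictors at a typical point

This appendix proves Proposition IV.1. Clusters can measure derivatives, so counting the agents near a point does not control the prediction there. We replace the counting measure by a density built from $\alpha_t$. Write $\bar k_t=(t/\pi)^{d/2}k_t$ for the Gaussian probability density.

**Lemma A.1** *For $0<t,t'\le\infty$, one has $\|ff'\|_{t+t'}^*\le\|f\|_t^*\|f'\|_{t'}^*$. For finite $t\ge t_1>0$,*
$$\alpha_t\le\alpha_{t_1}^{\lfloor t/t_1\rfloor},\qquad\int_{\mathbb R^d}\alpha_t^2\le n(\pi/t)^{d/2}.\tag{13}$$

*Proof:* Let $\Sigma_t=[k_t(p_i-p_j)]$ and $\Sigma_\infty=I_n$. If $\mathbf f$ is the vector of values of $f$, then $\|f\|_t^*\le b$ means $\mathbf f\mathbf f^T\preceq b^2\Sigma_t$. The entrywise product of $\Sigma_t$ and $\Sigma_{t'}$ is $\Sigma_{t+t'}$. The Schur product theorem gives the first claim. Together with $\alpha_t\le1$, it gives the first part of (13).

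Next, $\alpha_t^2=\sum_j(u_j*k_t)^2$, where the $u_j$ form a $\|\cdot\|_t$-orthonormal basis of the measures on $P$. There are at most $n$ terms. We have
$$\int k_t(p-x)k_t(p'-x)\,dx=(\pi/2t)^{d/2}k_{t/2}(p-p'),\tag{14}$$
so each term has integral $(\pi/2t)^{d/2}\|u_j\|_{t/2}^2$. Comparing Gaussian densities in (3) gives $\|u_j\|_{t/2}^2\le2^{d/2}$. ■

**Lemma A.2** *For $0<t_0\le t\le\infty$ with $t_0$ finite, there is a function $\omega_{t,t_0}\ge0$ with integral at most $Cn$ such that, for all $u$ and all measurable $\psi\ge0$,*
$$\int|u*\bar k_{3t_0/2}|\,\psi\le\|u\|_t\Big(\int\psi^2\omega_{t,t_0}\Big)^{1/2}.\tag{15}$$
*Moreover, for $0\le t_1\le t_0$,*
$$|u(k_{t_1}^s)|\le3^{d/2}\int|u*\bar k_{3t_0/2}|\,k_{t_1}^s.\tag{16}$$

*Proof:* Let $t<\infty$ and put $u_i^x=u_ik_t(p_i-x)$. Then
$$|u*k_{3t/2}(x)|=|u^x(k_{t/2}^x)|\le\alpha_{t/2}(x)\|u^x\|_{t/2}.$$
By (14), $\int\|u^x\|_{t/2}^2\,dx=(\pi/2t)^{d/2}\|u\|_t^2$. The Cauchy–Schwarz inequality gives (15) for $t_0=t$, with
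$$\omega_{t,t}=Ct^{d/2}\alpha_{t/2}^2 .$$
The integral of this function is at most $Cn$ by (13).

For $t_0<t$, convolve $\omega_{t,t}$ with the Gaussian density that turns $\bar k_{3t/2}$ into $\bar k_{3t_0/2}$, and use Jensen's inequality. For $t=\infty$, take $\omega_{\infty,t_0}=\sum_i\bar k_{3t_0/2}(\cdot-p_i)$ and apply the Cauchy–Schwarz inequality directly.

Finally, for $t_1>0$ define $t_2$ by $1/t_2=1/t_1-2/(3t_0)$. Then $t_1\le t_2\le3t_1$ and $k_{t_1}=(t_2/t_1)^{d/2}\,\bar k_{3t_0/2}*k_{t_2}$. This proves (16). The case $t_1=0$ is immediate. ■

In the setting of Proposition IV.1, put
$$\omega=\int\omega_{t,T}\,d\lambda(t),\qquad U=u*\bar k_{3T/2}.$$
Averaging (15) over $\lambda$ gives
$$\int\omega\le Cn,\qquad\int|U|\psi\le\eta\Big(\int\psi^2\omega\Big)^{1/2}.\tag{17}$$
The next estimate excludes the long reach exploited in Section V.

**Lemma A.3** *Under the hypotheses of Proposition IV.1, every $s\in\mathcal D$ satisfies*
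$$\int e^{cT|x-s|^2}\omega(x)\,dx\le e^{CT}.$$

*Proof:* It suffices to prove the bound for each $\omega_{t,T}$ that occurs. For $t=\infty$, it follows from the explicit formula and $n\le T^{d/2}$. Finite $t$ occurs only when $n\le T\le t$.

Let $\varrho=\mathrm d(x,\mathcal D)>0$. By convexity, there is a unit vector $v$ with $y_i=(p_i-x)\cdot v\ge\varrho$ for all $i$. Put $G(y)=\prod_i(1-y/y_i)$, let $G_1$ be the Taylor polynomial of $1/G$ of degree $n-1$, and set $F=1-GG_1$. Then $F(y_i)=1$, and only the degrees $n,\dots,2n-1$ occur in $F$.

On $|y|=\varrho/2$ we have $|G|\le(3/2)^n$ and $|G_1|\le2^n$. Cauchy's estimate gives $|F_j|\le3^n(2/\varrho)^j$. Applying (4) in the direction $v$,
$$\alpha_{t_1}(x)^2\le9^n\sum_{j=n}^{2n-1}\Big(\frac{4n}{t_1\varrho^2}\Big)^j\le e^{-2n}\qquad\text{for }t_1=600n/\varrho^2 .$$
If $\varrho^2\ge1200$, then $t/2\ge t_1$, and (13) gives $\alpha_{t/2}(x)\le e^{-t\varrho^2/2400}$.

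Together with $\int\omega_{t,t}\le Cn$, this proves the bound for $\omega_{t,t}$ with a small $c$. Passing to $\omega_{t,T}$ is a convolution with a Gaussian of variance at most $1/(3T)$ in each coordinate. The bound survives with $c/2$ in place of $c$. ■

**Lemma A.4** *For all $s\in\mathcal D$ outside a set of volume $Cn/m^d$, there is a polynomial $F$ of degree at most $m$ in each variable such that $F(0)=1$, $F(p_i-s)=0$ for all $i$, and $|F|\le C$ on $[-1,1]^d$.*

*Proof:* Fix $x_0\in\mathcal D$, and give the cube $x_0+[-2,2]^d$ its product arcsine measure. Let $\mathsf K$ be the reproducing kernel of the polynomials of degree less than $m$ in each variable. In cosine coordinates,
$$\mathsf K(x,x)=\prod_i\Big(1+2\sum_{j=1}^{m-1}\cos^2j\vartheta_i\Big).$$
This is at most $(2m)^d$ on the cube and at least $cm^d$ on $\mathcal D$.

Let $\mathsf K_P$ be the kernel of the subspace vanishing on $P$. The function $\mathsf K(x,x)-\mathsf K_P(x,x)$ is nonnegative and has integral at most $n$. Hence $\mathsf K_P(s,s)\ge cm^d/2$ outside a subset of $\mathcal D$ of volume $Cn/m^d$. For such $s$, take $F(y)=\mathsf K_P(s+y,s)/\mathsf K_P(s,s)$. It is bounded by the Cauchy–Schwarz inequality. ■

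*Proof of Proposition IV.1:* For $T\le t\le t'\le\infty$ with $t$ finite, put
$$\Xi(s,t,t')=\|k_{t/2}^s\|_{t'-t/2}^*.$$
Lemma A.2 with $t_0=t_1=t/2$ gives $\int\Xi^2\,ds\le Cnt^{-d/2}\le Cn/m^d$. Let $I=\int_{[T,\infty)}e^{-t/T}d\lambda$. Define $E$ as the set of $s\in\mathcal D$ where at least one of the following fails:

- (a) $\alpha_{T/4}(s)\le e^{-1}$;
- (b) $\int_{B(s,\varrho)}\omega\le(m\varrho)^d$ for all $\varrho>0$;
- (c) $\iint_{t\le t',\ t<\infty}e^{-t/T}\,\Xi(s,t,t')^2\,d\lambda(t)\,d\lambda(t')\le I$;
- (d) the conclusion of Lemma A.4.

Each condition fails on a set of volume at most $Cn/m^d$. For (a) and (c) this follows from Chebyshev's inequality, and for (b) from the Hardy–Littlewood maximal inequality. Fix $s\in\mathcal D\setminus E$.

(i) By (a) and (13), $\alpha_t(s)\le\alpha_{t/2}(s)\le e^{-\lfloor2t/T\rfloor}\le e^{-t/T}$ for $t\ge T$.

(ii) Partition $\mathbb R^d$ into sets $O_R$, indexed by dyadic $R\le m$. Assign $x$ to the least such $R$ with $|x-s|>1/R$, or to $R=m$ if there is none. Then $\int_{O_R}\omega\le C(m/R)^d$, by (b) for $R\ge2$ and by (17) for $R=1$.

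Put $a'_R=\int_{O_R}|U|$. Taking $\psi=\sum_Ra'_RR^d\mathbf 1_{O_R}$ in (17) gives
$$\sum_R(a'_R)^2R^d\le C\eta^2m^d=Cr^d.$$
For $t<T$, we have $k_t^s\le e^{1-t/R^2}$ on $O_R$. By (16), $u(k_t^s)\le C\sum_Ra'_Re^{-t/R^2}$.

For the larger scales, write $\int_{[T,\infty)}|u(k_t^s)|\,d\lambda(t)$ as a double integral against $d\lambda(t)\,d\lambda(t')$.

- Where $t\le t'$, Lemma A.1 and the proof of (i) bound the integrand by $e^{-t/T}\,\Xi\,\|u\|_{t'}$. By (c) and the Cauchy–Schwarz inequality, this part is at most $\eta I$.
- Where $t'<t$, the integrand is at most $\alpha_t(s)\|u\|_t\le e^{-t'/T}\|u\|_t$. This part is also at most $\eta I$.

It suffices to take $a_R=Ca'_R+2\eta\,\mathbf 1\{R=m\}$.

(iii) Let $\ell\le m$ be odd, and let $F=\Psi_\ell(\cdot/R_0)$ for a constant $R_0\ge1$. For $t<T$, put
$$f=F(\cdot-s)k_t^s,\qquad\tilde f(x)=\mathbb Ef(x+iY),$$
where $Y$ has density $\bar k_{3T/2}$ and $f$ is extended as an entire function. If $Y'$ is an independent copy of $Y$, the law of $Y'+iY$ is invariant under multiplication by unit complex numbers. The mean value property gives $\bar k_{3T/2}*\tilde f=f$. Hence $u(f)=\int U\tilde f$.

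We have $|k_t(x+iY)|\le e^{T|Y|^2}$ and $\mathbb Ee^{T|Y|^2+Cm|Y|}\le C$. By (6) and (5), respectively,
$$|\tilde f(x)|\le C\big(1+\ell|x-s|/R_0\big)^{-d}\ \text{ for }|x-s|\le R_0,\qquad|\tilde f(x)|\le Ce^{Cm|x-s|}\ \text{ for all }x.$$
These constants do not depend on $R_0$. By Lemma A.3, we can fix $R_0$ so that the region $|x-s|>R_0$ contributes at most $C$ to $\int|\tilde f|^2\omega$. By (b), the rest contributes at most $C(m/\ell)^d$. Now (17) gives
$$|u(f)|\le C\eta(m/\ell)^{d/2}=C(r/\ell)^{d/2}.$$
Let $\ell$ be the least positive odd integer for which the right side is at most $1/2$, so that $\ell\le C(1+r)$. If $\ell\le m$, then $F$ satisfies (iii) with $L=d\ell$. Otherwise $m\le C(1+r)$, and the polynomial in (d) satisfies (iii) with $L=m$. ■

## Appendix B: Construction of the predictors

This appendix proves Proposition IV.3. Under condition (I), put $\mathcal A(x)=z+\rho x/\sqrt d$. In both cases we identify $\mathcal A([-1,1]^d)$ with $[-1,1]^d$, which changes distances by bounded factors.

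Write $x_i=\cos\vartheta_i$. For dyadic $R$, cut $[0,\pi]^d$ into $R^d$ equal cubes, indexed by $\mathbf a\in\{0,\dots,R-1\}^d$. Their images are the *cells* of level $R$. The $i$th side of a cell has length
$$\Delta_i=2\sin\frac\pi{2R}\,\sin\frac{\pi(\mathbf a_i+1/2)}R\le\frac\pi R .$$
By concavity of the sine, the $i$th sides of cells $\mathbf a$ and $\mathbf a'$ have ratio at most $1+2|\mathbf a_i-\mathbf a_i'|$. In particular, passing to a subcell of level $2R$ multiplies each side by a factor in $[1/4,3/4]$.

Fix nested cells $B_R\ni z$, with index $\mathbf a^R$ and longest side $\Delta^R$. Under (B), all cells are called *active*. Under (I), the active cells are those meeting $[-b,b]^d$, where $b=b(d)<1$ is chosen in Lemma B.2. In that case their sides are at least $c/R$.

Let $M'=cM$ for a small $c$, and put $\theta_R=(R/M')^d$. For an active cell $B$ of level $R\le M'$, choose $\zeta\le\max_i\Delta_i$ such that
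$$\prod_i\min(1,\zeta/\Delta_i)=\theta_R.$$
Then $\zeta\le\pi/M'$. Cut the $i$th side into $\lceil\Delta_i/\zeta\rceil$ equal parts. This gives between $1/\theta_R$ and $2^d/\theta_R$ *tiles*.

Under (I), the tiles have sides at least $c/M'$. Under (B), they have arcsine probability at least $c(M')^{-d}$, since $|dx_i/d\vartheta_i|\le R\Delta_i$ on the cell. For $M'/M$ small enough, every tile therefore contains an agent in its interior.

Select one such agent per tile, and let $v_B$ be the uniform probability measure on the selected agents. Its weights are at most $\theta_R$. Put
$$\Phi_B(t)=\prod_i\min\Big(1,\frac1{\sqrt t\,\Delta_i}\Big),\qquad\chi=\mathbf 1\{t>(M'/\pi)^2\}.$$
For $B=B_R$ we write $v_R$ and $\Phi_R$, and we set $G_R(t)=v_R(k_t^z)$.

**Lemma B.1** *For every active cell $B$ of level $R\le M'$,*
$$\sup_xv_B(k_t^x)\le C(\Phi_B+\chi\theta_R),\qquad\Phi_R\le CG_R+\chi\theta_R,\qquad G_R\ge e^{-Ct/R^2}.$$

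*Proof:* Suppose $\sqrt t\,\zeta\le1$. Summing the Gaussian over the tiles, one coordinate at a time, gives $v_B(k_t^x)\le C\Phi_B$. For $B=B_R$, consider the tiles that contain a point within $1/\sqrt t$ of $z$ in each coordinate. They form at least a fraction $\Phi_R$ of all tiles, and they lie within $C/\sqrt t$ of $z$. Hence $G_R\ge c\Phi_R$.

If $\sqrt t\,\zeta>1$, then $\chi=1$. The first two claims then follow from monotonicity in $t$ and from $\Phi_B(\zeta^{-2})=\theta_R$. The third claim follows from $\operatorname{diam}B_R\le C/R$. ■

Let $K=2d+2$ and define
$$V_R=\sum_{\mathbf a}(1+|\mathbf a-\mathbf a^R|)^{-K}v_{\mathbf a},$$
where $v_{\mathbf a}$ is the measure of the cell $\mathbf a$ and the sum runs over active cells of level $R$. This measure has mass at most $C$ and weights at most $\theta_R$. The comparison of side lengths and Lemma B.1 give
$$\int|x-z|\,dV_R\le C\Delta^R,\qquad\sup_xV_R(k_t^x)\le C(\Phi_R+\chi\theta_R).\tag{18}$$

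**Lemma B.2** *For $C\le R\le M'$ and $x\in B_R$, there are weights $w_{R,x}$, bounded entrywise in absolute value by $CV_R$, that reproduce $\Pi_\ell$ at $x$ for $\ell=\lfloor cR\rfloor\ge1$.*

*Proof:* Write $x=\cos\vartheta$ and $H(\varphi)=\big(\sin(\ell\varphi/2)/(\ell\sin(\varphi/2))\big)^K$. The formula
$$\psi(\cos\varphi)=\prod_i\frac{H(\varphi_i-\vartheta_i)+H(\varphi_i+\vartheta_i)}{1+H(2\vartheta_i)}$$
defines a polynomial of degree at most $K\ell$ in each variable. It satisfies $\psi(x)=1$ and $0\le\psi(\cos\varphi)\le C(1+\ell|\varphi-\vartheta|)^{-K}$ on $[0,\pi]^d$.

Put $\Omega=1$ under (B), and $\Omega(y)=\prod_i(1-y_i^2)^\ell$ under (I). In both cases $\Omega(x)\ge c$. For $f\in\Pi_\ell$, let $F=f\psi\Omega$.

The maximum of $|F|$ on the cube is attained in an active cell. Only (I) needs an argument. There, (5) applied on $[-1/2,1/2]^d$ gives $\max|f\psi|\le C^\ell\max|F|$. Outside $[-b,b]^d$ we have $\Omega\le(1-b^2)^\ell$, so it suffices to fix $b$ with $C(1-b^2)<1$.

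As a trigonometric polynomial, $F$ has degree at most $(K+3)\ell$ in each angle. By Bernstein's inequality, it varies by at most $\frac12\max|F|$ on each cell if $c$ is small. Thus, for any choice of one selected agent $x_{\mathbf a}$ in each active cell,
$$|f(x)|\le C\max_{\mathbf a}|F(x_{\mathbf a})|\le C\max_{\mathbf a}(1+|\mathbf a-\mathbf a^R|)^{-K}|f(x_{\mathbf a})|.$$
The Hahn–Banach theorem gives reproducing weights on the $x_{\mathbf a}$ of size at most $C(1+|\mathbf a-\mathbf a^R|)^{-K}$. Average these weights over all choices of the $x_{\mathbf a}$. ■

*Proof of Proposition IV.3:* We choose a small constant $\epsilon$, then a large integer $J$, and finally $c_0\le\epsilon$. We take $c_0$ so small that $2^Jc_0M\le M'/\pi$ and that Lemma B.2 applies, with $\ell\ge c_0R$, at all levels $R\ge1/c_0$. Constants denoted by $C$ below do not depend on $\epsilon$ or $J$.

We first produce the gains with a positive measure. Let
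$$y=\epsilon v_{2^JS}+\sum_Rb_Rv_{2^JR}=:\sum_Ry_Rv_R,$$
omitting the first term if $S=0$. Its mass is at most $2\epsilon$. Put $G=y(k_t^z)$ and $\theta'=\sum_Ry_R^2\theta_R$. By Lemma B.1, for large $J$,
$$G\ge\epsilon e^{-t/S^2}+\sum_Rb_Re^{-t/R^2}.\tag{19}$$

For $R\le R'$ we have $\theta_R=\sqrt{\theta_R\theta_{R'}}\,(R/R')^{d/2}$. Summing a geometric series gives $\sum_{R\le R'}y_Ry_{R'}\theta_R\le C\theta'$. Hence $|y|^2\le C\theta'$. By Lemma B.1, also
$$\|y\|_t^2\le C\sum_{R\le R'}y_Ry_{R'}(G_R+\chi\theta_R)\le C\epsilon G+C\chi\theta'.$$
Let $\mu=\delta_z-y$. For small $\epsilon$, we obtain
$$\|\mu\|_t^2\le X:=1-\tfrac32G+C\chi\theta',\qquad X\ge\tfrac12 .$$
If $S=0$, the weights $w=y$ have all the required properties.

If $S>0$, we restore polynomial reproduction by averaging over $J$ levels. For $R\in\{S,2S,\dots,2^{J-1}S\}$, the measure $\mu$ is supported in $B_R$. Define
$$W_R=\int w_{R,x}\,d\mu(x),\qquad w=y+\frac1J\sum_RW_R .$$
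Then $\delta_z-w=\frac1J\sum_R(\mu-W_R)$ annihilates $\Pi_{\lfloor cS\rfloor}$. Each $W_R$ is bounded entrywise by $CV_R$. Hence $\sum_i|w_i|\le C$ and $|w|^2\le C(\theta'+\theta_{2^JS})$.

The measure $\mu-W_R$ has mass zero, and $\|\delta_x-\delta_z\|_t\le C\sqrt t\,|x-z|$. The two estimates in (18) therefore give
$$\|\mu-W_R\|_t\le C\sqrt t\,\Delta^R,\qquad\|\mu-W_R\|_t^2\le X+C(\Phi_R+\chi\theta_R).$$
At levels with $\sqrt t\,\Delta^R\le c$, the first bound gives $\|\mu-W_R\|_t^2\le\frac12\le X$.

Over the other levels, $\sum_R\Phi_R\le C\Phi_{2^JS}$. Indeed, $\Phi_R$ is nondecreasing in $R$, at most $C$ levels satisfy $c<\sqrt t\,\Delta^R\le4$, and $\Phi_R\le\frac34\Phi_{2R}$ whenever $\sqrt t\,\Delta^R>4$. Convexity of $\|\cdot\|_t^2$ and Lemma B.1 now yield
$$\|\delta_z-w\|_t^2\le1-\tfrac32G+\frac CJG_{2^JS}+C\chi(\theta'+\theta_{2^JS}).$$
Since $G\ge\epsilon G_{2^JS}$, choosing $J\ge2C/\epsilon$ bounds the right side by $1-G+C\chi(\theta'+\theta_{2^JS})$. With $J$ fixed, $\theta'+\theta_{2^JS}$ is at most a constant times $\theta$. Together with (19), this proves (8) and the bound on $|w|^2$. ■
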